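# POOL SIZE LIMITS FOR THE STAGED SAMPLING/IMPORTANCE RESAMPLING ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract:** Li (2007) showed that the sampling/importance resampling algorithm can draw $m$ values without duplicates from a pool of size $M=O(m)$ exactly when the importance weight is bounded. For a vector with $T$ coordinates, the constant is typically exponential in $T$. We ask how far the pool can be reduced by resampling between coordinates. We assume strong mixing, $T/\ln m\to\infty$, and that the accumulated weight variance $\Gamma$ is of order $T$. (a) For identically distributed independent coordinates and resampling to equal weights, the smallest pool that makes the expected number of duplicates vanish is asymptotically $\frac12\Gamma m\ln m$, although every weight is bounded. (b) For Markov coordinates, an explicit rule with unequal weights needs only $(\rho+\epsilon)\Gamma m$, for any $\epsilon>0$. Here $\rho\approx2.327$ is a universal constant. With a final rejection step, its $m$ outputs are asymptotically independent draws from the target in total variation. (c) Among properly weighted staged algorithms whose total weight is consistent, the order in (b) cannot be improved, even if $o(m)$ duplicates are allowed. For independent coordinates the constant $\rho$ cannot be improved either.

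*Key words and phrases:* Duplicates, importance weight, lower bound, particle filter, sample size, tight resampling algorithm.

## 1. Introduction

The sampling/importance resampling (SIR) algorithm of Rubin (1987) generates $M$ candidates from a density $h$ and selects $m$ of them according to the importance weight $\omega\propto f/h$. The selected values stand in for an independent and identically distributed (i.i.d.) sample from $f$, so duplicates among them are harmful. Li (2007) determined pool sizes that control duplicates under tight resampling. For a bounded weight, his rule for avoiding them is $M\approx m\sup\omega/\mathrm E\omega$. For a weight with a moment generating function, it is of order $m\ln m$.

Suppose that a candidate has $T$ coordinates and that $\omega$ is a product of $T$ i.i.d. bounded nonconstant factors. Li's pool size is then exponential in $T$, and exponential growth is needed for importance sampling to be consistent at all (Chatterjee and Diaconis (2018)). The usual remedy is to resample after each coordinate (Gordon, Salmond and Smith (1993), Kitagawa (1996)). This creates duplicates of a new kind, since two different output vectors may share their early coordinates. We ask Li's question for this algorithm: how large must the pool be if no two outputs are to share an ancestor?

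Shared ancestry has been studied for given resampling schemes. Jacob, Murray and Rubenthaler (2015) bounded the size of the ancestral tree. Koskela, Jenkins, Johansen and Spanò (2020) and Brown, Jenkins, Johansen and Koskela (2021) obtained coalescent limits for a fixed number of lineages, and the latter paper covers tight resampling. Karjalainen, Lee, Singh and Vihola (2023) bounded the dependence among many particles, but only in the current coordinate. Lee, Doucet and Łatuszyński (2014) obtained exact draws of whole vectors by repeated passes through the coordinates. Golowich et al. (2026) proved that forward-only particle methods may need order $\ln T/\ln\ln T$ particles for one output, under weaker assumptions than ours. None of these works optimizes the pool size for a growing number of unrelated outputs.

We find two thresholds in the setting described in the abstract. If the copies receive equal weights, the threshold is $\frac12\Gamma m\ln m$. The size of a surviving family is roughly exponential, so Li's rate for unbounded weights reappears in a problem with bounded weights. If unequal weights are allowed, the logarithm disappears, and for independent coordinates the threshold is $\rho\Gamma m$. The gain comes from giving extra candidates to a lineage that is close to being duplicated, which slows the fluctuation of its weight.

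The construction runs separate particle filters, as in the island model of Vergé, Dubarry, Del Moral and Moulines (2015). Unequal allocation has been used before to reduce variance, across time by Bhadra and Ionides (2016) and across regions by Aristoff and Zuckerman (2020). To our knowledge, the allocation used here, its optimality, and both thresholds are new.

Section 2 defines the algorithms, and Section 3 gives the relation between $M$ and $m$. Section 4 describes the optimal allocation, and Section 5 concludes. Proofs are in the appendix.

## 2. Staged SIR Algorithm

For $x=(x_1,\dots,x_T)$, let
$$h(x)=\prod_{t=1}^T h_t(x_t\mid x_{t-1}),\qquad \omega(x)=\prod_{t=1}^T g_t(x_t),\qquad f\propto\omega h,$$
where $g_t>0$ and $h_1$ does not depend on $x_0$. We use the standard strong mixing condition: for some $\kappa>1$,
$$g_t(x)\le\kappa g_t(y),\qquad h_t(\cdot\mid x)\le\kappa h_t(\cdot\mid y)\qquad\text{for all }t,x,y.\tag{1}$$

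Let $\eta_t$ be the law of $X_t$ under the density proportional to $h\prod_{s<t}g_s$, and write $\eta_t(\varphi)$ for the integral of $\varphi$. Scale $g_t$ so that $\eta_t(g_t)=1$. This scaling is used only in the analysis. Put
$$V_t(x)=\mathrm E_h\Big(\prod_{s\ge t}g_s(X_s)\,\Big|\,X_t=x\Big).$$
Then $\eta_t(V_t)=1$ and $V_t(x)\le\kappa^2V_t(y)$. Define
$$\sigma_t^2=\mathrm{Var}_{\eta_t}(V_t),\qquad \underline\sigma_t^2=\inf_x\frac{\mathrm{Var}_h(V_t(X_t)\mid X_{t-1}=x)}{\{\mathrm E_h(V_t(X_t)\mid X_{t-1}=x)\}^2},$$
and let $\Gamma=\sum_t\sigma_t^2$ and $\underline\Gamma=\sum_t\underline\sigma_t^2$.

The quantity $\Gamma$ is the variance constant of the usual particle likelihood estimate (Bérard, Del Moral and Doucet (2014)). Since $\eta_t/\kappa\le h_t(\cdot\mid x)\le\kappa\eta_t$, we have $\underline\Gamma\ge\kappa^{-3}\Gamma$. If the coordinates are independent under $h$, then $V_t=g_t$ and $\underline\Gamma=\Gamma$.

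A *staged algorithm* starts from one empty path of weight one. It performs Steps 1 and 2 for $t=1,\dots,T$, and then Step 3.

**Step 1.** (Resampling) Make between one and $M$ copies of the current paths in total, and give them nonnegative weights. Given the history, the expected total weight of the copies of each path must equal the weight of that path.

**Step 2.** (Sampling) Extend the copies by conditionally independent draws from $h_t$, and multiply each weight by the corresponding $g_t$.

**Step 3.** (Output) Let $w_i$ be the final weights and $S=\sum_iw_i$. Draw $m$ paths so that path $i$ has conditional expected number of copies $mw_i/S$. If $S=0$, the draw is arbitrary.

Step 1 preserves proper weighting in the sense of Liu and Chen (1998). It may use the entire history, extra randomization and full knowledge of the model. We always have $\mathrm ES=1$, and we call the algorithm *consistent* if $\mathrm E|S-1|\to0$. It is an *equal-weight algorithm* if every Step 1 makes exactly $M$ copies and divides the current total weight equally among them. For $T=1$ this is the ordinary SIR algorithm.

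A *family* consists of the descendants of one draw made at stage 1. Let $D$ be $m$ minus the number of families represented in the output. Thus $D$ counts duplicates, and $\mathrm ED\to0$ implies that Li's no-duplicate requirement holds with probability tending to one. If $z_a$ is the conditional expected number of outputs from family $a$, Jensen's inequality gives
$$\mathrm ED\ge\mathrm E\sum_a(z_a-1)_+.\tag{2}$$

Equality holds for systematic resampling with each family listed consecutively. That scheme is tight for every consecutive block of paths: the number of copies from the block is the floor or the ceiling of its expectation.

## 3. Relation between $M$ and $m$

Throughout, $m\to\infty$. The length $T$ and the model may depend on $m$. We assume (1) with $\kappa$ fixed, and
$$T/\ln m\to\infty,\qquad\Gamma\ge c_0T\quad\text{for a fixed }c_0>0.\tag{3}$$

We first consider equal weights.

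**Theorem 1.** *Suppose that the coordinates are i.i.d. under $h$ and that $g_t=g$, where $g(X_1)$ has a fixed law with variance $\sigma^2>0$. Thus $\Gamma=\sigma^2T$.*

*(a) If $M\le\frac\beta2\Gamma m\ln m$ for a fixed $\beta\in(0,1)$, every equal-weight algorithm has $\mathrm ED\ge m^{1-\beta-o(1)}$.*

*(b) If $M\ge\frac\beta2\Gamma m\ln m$ for a fixed $\beta>1$, the equal-weight algorithm using systematic resampling, with families listed consecutively, has $\mathrm ED\to0$.*

Part (a) covers every tight resampling algorithm, including those that inspect the genealogy.

For general weights we need a constant. Define
$$u_1=1,\qquad u_j=\frac{2}{j(j-1)}\sum_{i=1}^{j-1}u_iu_{j-i}\quad(j\ge2),\tag{4}$$
and let $\rho$ be the radius of convergence of $\sum_ju_jz^j$.

**Lemma 1.** *We have $2.3\le\rho\le2.4$. The function $u(z)=\sum_ju_j(\rho z)^j$ is increasing and convex on $[0,1)$, and*
$$z^2u''(z)=2u(z)^2,\qquad u(0)=0,\qquad u'(0)=\rho,\qquad u(1-)=\infty.\tag{5}$$
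*Moreover, $u'\le C(1+u)^{3/2}$ for a constant $C$.*

**Theorem 2.** *For every $\epsilon\in(0,1)$ there is $c_\epsilon>0$ such that, for all large $m$, every staged algorithm with $M\le(1-\epsilon)\rho\underline\Gamma m$ satisfies*
$$\frac{\mathrm ED}{m}+\mathrm E|S-1|\ge c_\epsilon .$$

The second term cannot be omitted. Without it, the last Step 1 could replace all weights by a common tiny value with high probability, and restore their means on a rare event.

**Theorem 3.** *Let $\epsilon>0$ and $M\ge(1+\epsilon)\rho\Gamma m$. For a sufficiently small fixed $\delta$, the staged algorithm of Section 4 is consistent and has $\mathrm ED\to0$. If its Step 3 is replaced by the rejection step described there, the total variation distance between the joint law of its $m$ outputs and $f^{\otimes m}$ tends to zero.*

**Corollary 1.** *The smallest pool size for which a consistent staged algorithm achieves $\mathrm ED\to0$ is of order $mT$. If the coordinates are independent under $h$, it is $(\rho+o(1))\Gamma m$. Both statements remain true if only $\mathrm ED=o(m)$ is required.*

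## 4. Numerical Determination of the Allocation

The following heuristic explains (5), and the appendix supplies the proofs. Consider a lineage that currently deserves $z$ outputs and is served by $n$ candidates. One stage adds variance $\sigma^2z^2/n$ to $z$, so by (5) it adds $\sigma^2u(z)^2/n$ to the mean of $u(z)$. By the Cauchy–Schwarz inequality, the total $U=\sum u(z)$ grows by at least $\sigma^2U^2/M$ per stage, with equality when $n\propto u(z)$. It starts near $\rho m$, so it explodes after about $M/(\rho\sigma^2m)$ stages. An explosion means that some $z$ has reached one.

The quantity $\{(3j-0.6)/u_j\}^{1/j}$ equals $2.3269$ to four decimals for each $j=4,\dots,10$. This is the source of our numerical value of $\rho$, which is not used in the proofs.

For the algorithm, fix $\delta\in(0,1/10)$, set $u(z)=\infty$ for $z\ge1$, and define
$$J=\Big\lceil\frac{(1+2\delta)m}{\delta}\Big\rceil,\qquad k(z)=\delta^2+\min\{u(z),\ln^2m\},\qquad \tau_t=\sum_{s>t}\sigma_s^2+\delta\Gamma\Big(2-\frac tT\Big).$$

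Run $J$ ordinary groups and one pilot group side by side. At stage $t$, a group draws $n_t$ parents with replacement from its own paths, with probabilities proportional to $g_{t-1}$. At stage 1 it copies the empty path. It extends these paths and updates
$$W_t=W_{t-1}\times(\text{average of its $n_t$ new values of }g_t),\qquad W_0=1.$$
The pilot always uses $\lceil\delta\Gamma m\rceil$ paths, and we denote its estimate by $W_t^0$. An ordinary group uses
$$n_t=\lceil\tau_{t-1}k(z_{t-1})\rceil,\qquad z_t=\delta W_t/W_t^0.\tag{6}$$
If the total request at some stage exceeds $M$, every ordinary group uses $n_t=1$ at that stage.

Each new path in an ordinary group has weight $W_{t-1}g_t/(Jn_t)$, and pilot paths have weight zero. This meets the requirement of Step 1. Step 3 is systematic resampling with each group listed consecutively.

The alternative *rejection step* draws one path from each ordinary group, with probabilities proportional to the weights. It accepts that path with probability $\min\{1,z_T/(1+\delta)\}$ and returns the first $m$ accepted paths. If there are too few, the output is arbitrary.

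Like Li's rule for bounded weights, (6) uses variances. It needs no normalizing constants and no evaluations of $V_t$ or of the transition densities.

## 5. Conclusion

Under (1) and (3), staging reduces the duplicate-free pool size to order $mT$, and no consistent staged algorithm does better. For i.i.d. coordinates, insisting on equal weights costs a further factor of $\ln m/(2\rho)$. For independent coordinates, a nearly i.i.d. output costs no more, to first order, than an output with $o(m)$ duplicates.

The lower bounds concern the algorithms of Section 2. They do not cover methods that splice different paths together or return to earlier coordinates. Theorem 1(a) concerns the expected number of duplicates, not the probability of a duplicate. For dependent coordinates, the constants in Theorems 2 and 3 may differ by a factor of up to $\kappa^3$.

## Appendix. Proofs

Constants $c$ and $C$ may depend on the fixed parameters, including $\delta$, but not on $m$ or $t$. All $o(1)$ terms are uniform in the stage and the history.

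We use two elementary facts. If $\varphi$ is convex, $\mathrm E\Delta=0$ and $0\le\theta\le1$, then
$$\mathrm E\varphi(y+\Delta)\ge\mathrm E\varphi(y+\theta\Delta).\tag{7}$$
If the $\zeta_i$ are independent, centered and uniformly bounded, then a fourth moment calculation gives
$$\mathrm E\Big|\sum_ia_i\zeta_i\Big|^3\le C\Big(\sum_ia_i^2\Big)^{3/2}.\tag{8}$$

### A.1. Proof of Lemma 1

Substituting $(3i-\beta)(3-\beta)^{-i}$ for $u_i$ on the right of (4) gives
$$(3j+3-6\beta+2\beta^2/j)(3-\beta)^{-j}.$$
For $j\ge2$, the first factor is at least $3j-\beta$ when $\beta=0.6$, and at most $3j-\beta$ when $\beta=0.7$. By induction,
$$(3j-0.6)\,2.4^{-j}\le u_j\le(3j-0.7)\,2.3^{-j}.$$
This bounds $\rho$, and the differential equation is a restatement of (4).

The coefficients are positive, so $z=1$ is a singularity of $u$ by Pringsheim's theorem. If $u$ were bounded on $[0,1)$, then $u'$ would be bounded too, and the equation would continue $u$ analytically past one. Hence $u(1-)=\infty$. Finally, $u''\le C(1+u)^2$ on $[0,1)$. Multiplying by $u'$ and integrating gives the last assertion.

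### A.2. Proof of Theorem 1

**[Lower bound]** If $M<m/2$, then $D\ge m/2$. Assume therefore that $M\ge m/2$. Fix $0<\delta<\min(\beta,1/4)$, and put $L=(1+\delta)\beta\ln m$ and $R=(1+\delta)^2$.

Our test function comes from the transition law of Feller's (1951) branching diffusion. For $\tau\in[\delta^3,1+\delta^3]$, let $\mu=L/\tau$. Let $\xi_\tau$ be the sum of a Poisson$(\mu R)$ number of independent exponential variables of rate $\mu$. Set $\varphi(z,\tau)=\mathrm E(z-\xi_\tau)_+$, which is convex in $z$. Its second derivative is
$$\psi(z,\tau)=\mu^2Re^{-\mu(z+R)}B(\mu^2Rz),\qquad B(w)=\sum_{j\ge0}\frac{w^j}{j!(j+1)!}.$$
Since $\mathrm Ee^{-s\xi_\tau}=\exp\{-Rs/(1+s\tau/L)\}$, taking Laplace transforms in $z$ shows that
$$\partial_\tau\varphi=z\psi/L.\tag{9}$$

We have $B(w)\le e^{2\sqrt w}$. Also $wB'(w)/B(w)\le\sqrt w$, because the distribution on $j$ proportional to the terms of $B(w)$ has $\mathrm E\{j(j+1)\}=w$. It follows that:

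- on $0\le z\le9\kappa$, $\ln\psi$ is $CL$-Lipschitz in $\sqrt z$ and in $\tau$;
- for $z>9$, $\psi\le\mu^2Re^{-\mu(\sqrt z-\sqrt R)^2}\le CL^2e^{-2L}$.

Chernoff's bound gives $\Pr(\xi_{\delta^3}\le1)\le e^{-L/\delta}\le1/m$. Together with the atom of $\xi_\tau$ at zero, this yields
$$\varphi(z,\delta^3)\le(z-1)_++z/m,\qquad \varphi(z,\tau)\ge ze^{-LR}\quad(\tau\ge1).\tag{10}$$

Let $z_{a,t}$ be $m$ times the share of family $a$ in the total weight after stage $t$. Suppose that the family receives $N$ copies at stage $t\ge2$, and put $y=mN/M$. The conditional mean of $y$ is $z_{a,t-1}$.

Now condition on the resampling. Let $G_1,\dots,G_M$ be the new values of $g$, with average $\bar G$. Then $z_{a,t}=y+\Delta\le\kappa y$, where
$$\Delta=\frac{m}{M\bar G}\sum_{i=1}^M\Big(1_{\{i\in a\}}-\frac NM\Big)(G_i-1).$$
By exchangeability, $\mathrm E\Delta=0$ and
$$\mathrm E\Delta^2=\frac{m^2}{M^2}\,\frac{N(M-N)}{M-1}\,\mathrm{Var}(G_1/\bar G).$$
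The last variance tends to $\sigma^2$. Let $\theta^2=2M/(\beta\Gamma m\ln m)\le1$. For $0<y\le9$, the last display, (8) and $\bar G\ge1/\kappa$ give
$$\mathrm E(\theta\Delta)^2=(1+\delta+o(1))\frac{2y}{LT},\qquad\mathrm E|\theta\Delta|^3\le C\Big(\frac y{LT}\Big)^{3/2}.$$

Within this proof put $\tau_t=\delta^3+1-t/T$. Between $y$ and $y+\theta\Delta$, the function $\psi(\cdot,\tau_t)$ is at least $\psi(y,\tau_t)(1-CL|\theta\Delta|/\sqrt y)$. By (7) and Taylor's theorem,
$$\mathrm E\varphi(z_{a,t},\tau_t)\ge\varphi(y,\tau_t)+\frac{y\psi(y,\tau_t)}{LT}\Big(1+\delta+o(1)-C\sqrt{L/T}\Big)\ge\varphi(y,\tau_{t-1}).$$
The last inequality holds for large $m$, by (9), the Lipschitz bound in $\tau$ and $L/T\to0$.

For $y>9$, Jensen's inequality and (9) give the same conclusion with a loss of at most $CyLe^{-2L}/T$. The case $y=0$ is trivial.

Apply Jensen's inequality to the resampling, and sum over families and over $t=2,\dots,T$. We have $\sum_az_{a,t}=m$ at every stage, and $\tau_1\ge1$ for large $m$. Hence (2) and (10) give
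$$\mathrm ED+1\ge me^{-LR}-CmLe^{-2L}=(1-o(1))\,m^{1-\beta(1+\delta)^3}.$$
Let $\delta$ decrease to zero.

**[Upper bound]** Fix $\delta\in(0,1/4)$ with $1+6\delta<\beta$, and define
$$1/\theta_t=\delta\sigma^2T+(1+4\delta)\sigma^2t/2.$$
Let $N_t$ be the number of copies of a given family at stage $t$, and let $N_t'$ be $M$ times its weight share after that stage. Then $N_{t+1}$ is an unbiased rounding of $N'_t$. Define $N_{T+1}$ in the same way.

Let $A_t$ be the event that the empirical variance of the $M$ values $G_i/\bar G$ is within $\delta\sigma^2$ of $\sigma^2$. Then $\Pr(A_t^c)\le Ce^{-cM}$.

Condition on the past, on $N_t=N$, and on the unordered values $G_i/\bar G$. Then $N_t'$ is the sum of a sample of size $N$, drawn without replacement from a population with mean one. Its moment generating function is at most that for sampling with replacement (Hoeffding (1963), Theorem 4). Rounding multiplies the moment generating function at $\theta$ by at most $e^{\theta^2/8}$. Thus, on $A_t$ and for large $m$,
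$$\mathrm Ee^{\theta_tN_{t+1}}\le\exp\Big\{N\theta_t+\frac{1+2\delta}{2}N\sigma^2\theta_t^2+\frac{\theta_t^2}8\Big\}\le\exp\Big\{N\theta_{t-1}-\theta_t^2\Big(\delta\sigma^2N-\frac18\Big)\Big\}.$$
This is at most $e^{\theta_{t-1}N}$ when $N\ge N^*=1/(8\delta\sigma^2)$. For $1\le N<N^*$ it exceeds that value by at most $C/T^2$.

In the latter range, $N'_t$ is bounded and has variance at least $\sigma^2/2$. So the mean of the concave function $1-e^{-N}$ falls by a fixed positive amount there, and it never rises in any range. Therefore, for a large constant $C_1$,
$$\{e^{\theta_tN_{t+1}}-1+C_1T^{-2}(1-e^{-N_{t+1}})\}\,1_{A_1\cap\dots\cap A_t}$$
is a supermartingale. Its initial value, summed over the $M$ families, is at most $CM/T$.

For $x,x_0\ge0$ we have $(x-x_0)_+\le e^{-x_0}(e^x-1)$. Take $x=\theta_TN_{T+1}$ and $x_0=\theta_TM/m$. Equality in (2), with Jensen's inequality for the last rounding, gives
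$$\mathrm ED\le Cme^{-\theta_TM/m}+CmTe^{-cM}\le Cm^{1-\beta/(1+6\delta)}+o(1)\to0.$$

### A.3. Proof of Theorem 2

Fix $\delta\in(0,1/3)$. Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to one on $[0,1+\delta]$ and to zero on $[1+2\delta,\infty)$. Put $v(z)=\chi(z)u(z/(1+3\delta))$, with $v=0$ where $\chi=0$. Then $z^2v''=2v^2$ on $[0,1+\delta]$, and $v(z)\le Cz$.

Choose a smooth convex $P$ that vanishes on $[0,1]$ and is affine on $[2,\infty)$. Take $P''$ so large on $[1+\delta,1+2\delta]$ that $F(z,\tau)=\tau^2v(z)+P(z)$ satisfies
$$z^2F_{zz}(z,\tau)\ge2\tau^2v(z)^2\qquad(z\ge0,\ 0\le\tau\le1).\tag{11}$$
The function $F$ is convex in $z$ and has a bounded third derivative. Furthermore,
$$F(z,\tau)\ge\frac{\tau^2\rho z}{1+3\delta},\qquad F(z,0)\le C_\delta(z-1)_+,\tag{12}$$
where $C_\delta$ depends only on $\delta$.

Put $H_t(x)=\mathrm E_h(V_{t+1}(X_{t+1})\mid X_t=x)$ and $H_T=1$, so that $V_t=g_tH_t$. After stage $t$, define
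$$Z_{a,t}=m\sum_{i\in a}w_iH_t(x_{i,t}).$$
Steps 1 and 2 imply that $\mathrm E\sum_aZ_{a,t}=m$. Within this proof let $d_t=\underline\sigma_t^2/\underline\Gamma\le C/T$ and $\tau_t=\sum_{s>t}d_s$.

Condition on the resampling at stage $t\ge2$. Suppose that family $a$ has $n$ copies. Let $y_i$ be $m$ times the weight of the $i$th copy, multiplied by $H_{t-1}$ at its last coordinate, and put $y=\sum_iy_i$. Before the resampling, $y$ has conditional mean $Z_{a,t-1}$. After the extension,
$$Z_{a,t}=\sum_iy_i\zeta_i=y+\Delta,$$
where the $\zeta_i$ are independent, have mean one and variance at least $\underline\sigma_t^2$, and are bounded by $\kappa^2$.

For $0<y\le2$, set
$$n'=n+\delta\underline\Gamma y,\qquad\theta^2=\frac{y^2}{n'\sum_iy_i^2}.$$
The Cauchy–Schwarz inequality gives $\theta\le1$. By (8),
$$\mathrm E(\theta\Delta)^2\ge\frac{\underline\sigma_t^2y^2}{n'},\qquad\mathrm E|\theta\Delta|^3\le\frac{Cy^3}{n'^{3/2}}\le CyT^{-3/2}.$$
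Using (7), Taylor's theorem and (11), we get
$$\begin{aligned}\mathrm EF(Z_{a,t},\tau_t)&\ge F(y,\tau_t)+d_t\,\frac{\underline\Gamma\tau_t^2v(y)^2}{n'}-CyT^{-3/2}\\&\ge F(y,\tau_t)+d_t\Big(2\tau_tv(y)-\frac{n'}{\underline\Gamma}\Big)-CyT^{-3/2}.\end{aligned}$$
Since $F(y,\tau_{t-1})-F(y,\tau_t)=(2\tau_td_t+d_t^2)v(y)$, it follows that
$$\mathrm EF(Z_{a,t},\tau_t)\ge F(y,\tau_{t-1})-d_t\Big(\frac n{\underline\Gamma}+\delta y\Big)-CyT^{-3/2}.\tag{13}$$
If $y=0$ or $y>2$, then $v(y)=0$, and (13) follows from Jensen's inequality.

Apply Jensen's inequality to the resampling, and sum (13) over families and stages. At each stage the numbers $n$ sum to at most $M$. Since $\tau_1\to1$, (12) gives
$$C_\delta\,\mathrm E\sum_a(Z_{a,T}-1)_+\ge m\Big\{\frac\rho{1+3\delta}-(1-\epsilon)\rho-\delta-o(1)\Big\}.$$
The braces have a positive limit when $\delta$ is small enough in terms of $\epsilon$.

Finally, $Z_{a,T}=Sz_a$, with $z_a$ as in (2). Hence
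$$\sum_a(Z_{a,T}-1)_+\le\sum_a(z_a-1)_++m|S-1|,$$
and (2) completes the proof.

### A.4. A stability lemma

Consider one group, with each $n_t$ determined before stage $t$. Let $p_t$ be the common conditional law of its new coordinates at that stage, and let $e_t$ be their empirical law. Put $\lambda=2\ln(mT)$ and $r=1-\kappa^{-2}$. The following lemma is a version of the standard telescoping estimate of Del Moral (2004).

**Lemma 2.** *There are events $A_t$, determined at stage $t$, whose complements have conditional probability at most $6m^{-4}T^{-3}$ given the past, such that for $\varphi\in\{g_t,V_t,V_t^2\}$,*
$$|(e_t-p_t)(\varphi)|\le C\sqrt{\lambda/n_t}\quad\text{on }A_t,$$
$$|(p_t-\eta_t)(\varphi)|\le C\sum_{s<t}r^{t-s}\sqrt{\lambda/n_s}\quad\text{on }A_1\cap\dots\cap A_{t-1}.$$

*Proof.* Let $Q_s\varphi(x)=g_s(x)\mathrm E_h(\varphi(X_{s+1})\mid X_s=x)$. Fix $t$ and $\varphi$. For $s\le t$, define
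$$B_s=Q_s\cdots Q_{t-1}1,\qquad\varphi_s=\frac{Q_s\cdots Q_{t-1}\varphi}{B_s},\qquad\Phi_s(\mu)=\frac{\mu(B_s\varphi_s)}{\mu(B_s)}.$$
We have $\kappa^{-2}\le B_s\le\kappa^2$.

The function $\varphi_s$ is obtained from $\varphi_{s+1}$ by the Markov kernel proportional to $h_{s+1}(y\mid x)B_{s+1}(y)$. By (1), any two rows of this kernel are within a factor $\kappa^2$ of each other. Hence $\operatorname{osc}\varphi_s\le r^{t-s}\operatorname{osc}\varphi$, where osc denotes oscillation.

Since $\Phi_s(e_s)=\Phi_{s+1}(p_{s+1})$ and $\Phi_1(p_1)=\eta_t(\varphi)$,
$$(p_t-\eta_t)(\varphi)=\sum_{s<t}\frac{(e_s-p_s)\big(B_s\{\varphi_s-\Phi_s(p_s)\}\big)}{e_s(B_s)}.$$
The function in the $s$th numerator is determined before stage $s$, and its oscillation is at most $Cr^{t-s}$.

As $t$ and $\varphi$ vary, at most $3T$ functions are needed at stage $s$, including $g_s$, $V_s$ and $V_s^2$. Let $A_s$ be the event that, for each of them, $|e_s-p_s|$ is at most $\sqrt{\lambda/n_s}$ times its oscillation. By Hoeffding's inequality, each of these bounds fails with conditional probability at most $2e^{-2\lambda}$. ∎

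With the convention $p_{T+1}(V_{T+1})=1$, we also have
$$W_tp_{t+1}(V_{t+1})=W_{t-1}e_t(V_t).\tag{14}$$
This process is a martingale starting from one, with increments $W_{t-1}(e_t-p_t)(V_t)$. It grows by a factor of at most $\kappa^2$ per stage. While it is bounded by a constant, Hoeffding's lemma shows that its next increment is conditionally sub-Gaussian with variance parameter $C/n_t$.

### A.5. Proof of Theorem 3

We analyze the algorithm with the limit $M$ removed. We show that it requests more than $M$ paths with probability $o(1/m)$, so the two versions agree outside an event of that probability.

**[Pilot]** Stop the martingale (14) for the pilot when it first exceeds two. Its total sub-Gaussian parameter is at most $CT/(\delta\Gamma m)\le C/m$. By Lemma 2, all the pilot's values $p_t(V_t)$ are $1+o(m^{-1/2})$, outside an event of probability $O(m^{-4})$. The maximal Azuma–Hoeffding inequality therefore gives
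$$\max_t|W_t^0-1|\le m^{-1/4}\tag{15}$$
with probability $1-o(m^{-2})$. Condition on a pilot satisfying (15). The ordinary groups are then i.i.d.

**[Tracking]** For one ordinary group, let $Z_t$ be $\delta$ times (14), so that $Z_0=\delta$ and $Z_T=\delta W_T$. Let $\nu$ be the first $t$ at which $A_t$ fails or $Z_t>1+\delta/2$, with $\nu=\infty$ if there is none.

Put $\ell_t=k(z_t)^{-1/2}$, which lies between $c/\ln m$ and $1/\delta$. By Lemma 1, $k^{-1/2}$ is Lipschitz uniformly in $m$. Let $\alpha=\sqrt{\lambda/\Gamma}+m^{-1/4}\ln m$, which tends to zero by (3). From (6), $\sqrt{\lambda/n_t}\le C\alpha\ell_{t-1}$.

We claim that, for $t\le\min(\nu,T)$ and $\varphi$ as in Lemma 2,
$$|(p_t-\eta_t)(\varphi)|+|Z_{t-1}-z_{t-1}|\le C\alpha\ell_{t-1},\tag{16}$$
and that on $A_t$,
$$|Z_t/Z_{t-1}-1|+|z_t-z_{t-1}|\le C\alpha\ell_{t-1},\qquad \ell_{t-1}\le r^{-1/2}\ell_t.\tag{17}$$

Use induction on $t$. The last inequality of (17), at earlier stages, gives $\ell_{s-1}\le r^{-(t-s)/2}\ell_{t-1}$ for $s\le t$. Lemma 2 then bounds the first term of (16), with a constant independent of $t$. The second term is bounded using (15), $Z_{t-1}\le2$ and
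$$z_{t-1}=\frac{Z_{t-1}}{W_{t-1}^0\,p_t(V_t)}.$$
Next,
$$\frac{Z_t}{Z_{t-1}}=\frac{e_t(V_t)}{p_t(V_t)},\qquad \frac{z_t}{z_{t-1}}=e_t(g_t)\frac{W_{t-1}^0}{W_t^0}.$$
These identities give the first part of (17). The Lipschitz property yields $\ell_t=(1+O(\alpha))\ell_{t-1}$, which closes the induction for large $m$.

In particular, for $t\le\min(\nu,T)$,
$$n_t\ge(1-o(1))\tau_{t-1}k(Z_{t-1}),\qquad n_t\le1+(1+o(1))\tau_{t-1}k(Z_{t-1}).\tag{18}$$

**[No group becomes too heavy]** Consider the martingale
$$R_t=\sum_{s\le\min(t,\nu)}1_{\{Z_{s-1}\ge1\}}(Z_s-Z_{s-1}).$$
Whenever the indicator is one, (18) gives $n_s\ge c\Gamma\ln^2m$. The total sub-Gaussian parameter of $R$ is thus at most $C/\ln^2m$, and
$$\Pr(\max_t|R_t|>\delta/8)\le2e^{-c\ln^2m}.$$

Suppose that $\nu\le T$ and $A_\nu$ holds. Then $Z_\nu>1+\delta/2$, and by (17) all steps up to $\nu$ are $o(1)$. After the last step of $Z$ from below one, $R$ increases by more than $\delta/4$. This forces $\max_t|R_t|>\delta/8$. Combining this with Lemma 2 and optional stopping,
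$$\Pr(\nu\le T)=o(m^{-2}),\qquad\mathrm E(W_T;\nu\le T)=\delta^{-1}\mathrm E(Z_\nu;\nu\le T)=o(m^{-2}).\tag{19}$$

**[Pool size]** Let $t\le\min(\nu,T)$, and write $Z=Z_{t-1}$ and $\Delta=Z_t-Z$. Conditionally on the past, $\mathrm E\Delta=0$ and $|\Delta|\le C$. By (16),
$$\mathrm E\Delta^2=\frac{Z^2\,\mathrm{Var}_{p_t}(V_t)}{n_t\,p_t(V_t)^2}=\frac{Z^2(\sigma_t^2+o(1))}{n_t}.$$

The function $k$ satisfies $k''(y)\le2k(y)^2/y^2$ except at one concave corner. On $A_t$, (16) and (17) show that $k(y)/y=(1+o(1))k(Z)/Z$ for $y$ between $Z$ and $Z_t$. Hence, on $A_t$,
$$k(Z_t)\le k(Z)+k'(Z)\Delta+(1+o(1))\frac{k(Z)^2\Delta^2}{Z^2},$$
where $k'$ is the right derivative.

Since $|k'|\le C\ln^3m$, restricting the linear term to $A_t$ changes its mean by $o(1/T)$. Using (18), $k\ge\delta^2$ and $\tau_{t-1}\le CT$, we obtain
$$\mathrm E\{k(Z_t)1_{A_t}\mid\text{past}\}\le k(Z)\Big(1+\frac{\sigma_t^2+o(1)}{\tau_{t-1}}\Big)\le k(Z)\frac{\tau_{t-1}}{\tau_t}.$$
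The last step uses $\tau_{t-1}-\tau_t\ge\sigma_t^2+\delta c_0$. Therefore
$$U_t=\Gamma^{-1}\tau_tk(Z_t)1_{\{t<\nu\}}$$
is a supermartingale with values in $[0,C\ln^2m]$, and $U_0=(1+2\delta)\{\delta^2+u(\delta)\}$.

Write its Doob decomposition as $U_t=N_t-K_t$, where $N$ is a martingale and $K$ is predictable and nondecreasing with $K_0=0$. At every stage, the conditional mean of the remaining increase of $K$ is at most $C\ln^2m$. Expanding $K_T^4$ over ordered quadruples of times and conditioning successively gives $\mathrm EK_T^4\le24(C\ln^2m)^4$. Thus $\mathrm E(N_T-N_0)^4\le C\ln^8m$.

Sum over the $J$ independent groups and use $U_t\le N_t$. Doob's inequality gives
$$\Pr\Big(\max_t\sum_aU_{a,t}>(1+\delta)JU_0\Big)\le\frac{C\ln^8m}{J^2}=o(1/m).$$
By (18) and (19), with probability $1-o(1/m)$ the request at every stage, including the pilot, is at most
$$\Gamma m\Big[(1+\delta)(1+2\delta)^2\Big\{\delta+\frac{u(\delta)}\delta\Big\}+\delta+o(1)\Big].$$
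Apart from the $o(1)$ term, the bracket tends to $u'(0)=\rho$ as $\delta\downarrow0$. So the request is at most $M$ when $\delta$ is small and $m$ is large.

**[Duplicates and consistency]** The variables $W_T1_{\{\nu>T\}}$ are bounded by $2/\delta$, and by (19) they have mean $1-o(m^{-2})$. Hoeffding's inequality shows that $S=J^{-1}\sum_aW_{a,T}$ satisfies $|S-1|\le m^{-1/4}$ with probability $1-o(1/m)$. Since $\mathrm ES=1$, we have $\mathrm E|S-1|=2\mathrm E(1-S)_+\to0$.

With probability $1-o(1/m)$, the conditional expected number of outputs from each group is
$$\frac{mZ_T}{J\delta S}\le\frac{1+\delta/2}{(1+2\delta)S}<1.$$
Systematic resampling then takes at most one path from each group. Each family lies within one group, so $D=0$. As $D\le m$ always, $\mathrm ED\to0$.

**[Rejection step]** Let $Y$ be the path drawn from a group. Applying the identity in Step 1 at each stage gives $\mathrm E\{W_T\varphi(Y)\}=\int\varphi f$ for every bounded $\varphi$.

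Put $w^*=(1+\delta)W_T^0/\delta$. The law of an accepted path is the normalization of the measure
$$A\mapsto\mathrm E\{\min(W_T,w^*)1_A(Y)\}.$$
This measure is dominated by $f$. Since $W_T\le w^*$ on $\{\nu>T\}$, (19) shows that its mass is $1-o(m^{-2})$. The accepted paths are therefore i.i.d. from a law within $o(m^{-2})$ of $f$ in total variation.

The number accepted is binomial with mean $(1+o(1))m(1+2\delta)/(1+\delta)$, so it is at least $m$ with probability tending to one. The joint law of the first $m$ accepted paths is thus within $o(1)$ of $f^{\otimes m}$. Averaging over the pilot completes the proof.

## References

Aristoff, D. and Zuckerman, D. M. (2020). Optimizing weighted ensemble sampling of steady states. *Multiscale Model. Simul.* **18**, 646-673.

Bérard, J., Del Moral, P. and Doucet, A. (2014). A lognormal central limit theorem for particle approximations of normalizing constants. *Electron. J. Probab.* **19**, no. 94.

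Bhadra, A. and Ionides, E. L. (2016). Adaptive particle allocation in iterated sequential Monte Carlo via approximating meta-models. *Statist. Comput.* **26**, 393-407.

Brown, S., Jenkins, P. A., Johansen, A. M. and Koskela, J. (2021). Simple conditions for convergence of sequential Monte Carlo genealogies with applications. *Electron. J. Probab.* **26**, 1-22.

Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. *Ann. Appl. Probab.* **28**, 1099-1135.

Del Moral, P. (2004). *Feynman-Kac Formulae.* Springer, New York.

Feller, W. (1951). Diffusion processes in genetics. *Proc. Second Berkeley Symp. Math. Statist. Probab.*, 227-246.

Golowich, N., Chen, F., Rohatgi, D., Singhal, R., Domingo-Enrich, C., Foster, D. J. and Krishnamurthy, A. (2026). Reject, resample, repeat: understanding parallel reasoning in language model inference. arXiv:2603.07887.

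Gordon, N. J., Salmond, D. J. and Smith, A. F. M. (1993). Novel approach to nonlinear/non-Gaussian Bayesian state estimation. *IEE Proceedings-F* **140**, 107-113.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58**, 13-30.

Jacob, P. E., Murray, L. M. and Rubenthaler, S. (2015). Path storage in the particle filter. *Statist. Comput.* **25**, 487-496.

Karjalainen, J., Lee, A., Singh, S. S. and Vihola, M. (2023). On the forgetting of particle filters. arXiv:2309.08517.

Kitagawa, G. (1996). Monte Carlo filter and smoother for non-Gaussian nonlinear state space models. *J. Comput. Graph. Statist.* **5**, 1-25.

Koskela, J., Jenkins, P. A., Johansen, A. M. and Spanò, D. (2020). Asymptotic genealogies of interacting particle systems with an application to sequential Monte Carlo. *Ann. Statist.* **48**, 560-583.

Lee, A., Doucet, A. and Łatuszyński, K. (2014). Perfect simulation using atomic regeneration with application to sequential Monte Carlo. arXiv:1407.5770.

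Li, K.-H. (2007). Pool size selection for the sampling/importance resampling algorithm. *Statist. Sinica* **17**, 895-907.

Liu, J. S. and Chen, R. (1998). Sequential Monte Carlo methods for dynamic systems. *J. Amer. Statist. Assoc.* **93**, 1032-1044.

Rubin, D. B. (1987). A noniterative sampling/importance resampling alternative to the data augmentation algorithm for creating a few imputations when fractions of missing information are modest: the SIR algorithm. *J. Amer. Statist. Assoc.* **82**, 543-546.

Vergé, C., Dubarry, C., Del Moral, P. and Moulines, E. (2015). On parallel implementation of sequential Monte Carlo methods: the island particle model. *Statist. Comput.* **25**, 243-260.
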